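# The cost of the expansion property in extragradient methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient projection method of Chen, Wang and Xu for quasi-equilibrium problems has an expansion property: its iterates move steadily away from the initial point. We determine how fast methods with this property can be on monotone Lipschitz equations in high dimension. Every convergent deterministic method with the expansion property, whose trial points are obtained from its iterates by operator steps with bounded stepsizes, needs $\Omega(\varepsilon^{-3/2})$ evaluations to reach relative residual $\varepsilon$. Without the property, $O(\varepsilon^{-1})$ evaluations are known to suffice. The bound is sharp: we give an extragradient method with the expansion property and residual $O(k^{-2/3})$ for solvable monotone equilibrium problems of Lipschitz type. For contractions with factor $1-1/\kappa$, $\kappa$ large, that are evaluated only at the iterates, the corresponding complexity of reaching relative error $\varepsilon$ is $\Theta(\kappa^{3/2}\log(1/\varepsilon))$.

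**MSC:** 90C33; 47H05; 68Q25

**Keywords:** Quasi-equilibrium problems; Extragradient method; Expansion property; Lower complexity bounds

## 1 Introduction

Equilibrium problems give a common language for convex optimization, variational inequalities and noncooperative games [2]. Let $X\subset\mathbb R^n$ be closed and convex, let $K(x)\subset X$ for $x\in X$, and let $f:X\times X\to\mathbb R$. The quasi-equilibrium problem asks for $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0,\quad\forall y\in K(x^*).\tag{1.1}$$
We write $K^*$ for its solution set. When $K(x)=X=\mathbb R^n$ and $f(x,y)=\langle F(x),y-x\rangle$, the problem is the equation $F(x)=0$.

Extragradient methods for (1.1) were developed in [3]. Chen, Wang and Xu [1] proposed a variant that projects the initial point $x^0$ at every iteration. Its distinguishing feature is the *expansion property*
$$\|x^{k+1}-x^k\|^2+\|x^k-x^0\|^2\le\|x^{k+1}-x^0\|^2,\tag{1.2}$$
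or equivalently $\langle x^{k+1}-x^k,x^k-x^0\rangle\ge0$. This property goes back to Haugazeau [4] and is shared by the methods in [5–7]. On numerical evidence, [1] suggests that such methods need not be much slower than the classical ones.

If the iterates stay within distance $R$ of $x^0$, summing (1.2) shows that one of the first $N$ steps has length at most $R/\sqrt N$. This yields residual bounds of order $N^{-1/2}$ at best, and we know of no better dimension-free bound for such methods on monotone problems. The closest work on lower bounds is that of Pang [8], which concerns Haugazeau's algorithm and a generalization of it for problems with many constraints. Without (1.2), methods based on Halpern's iteration [9] reach the optimal residual $O(1/N)$ for nonexpansive maps and monotone Lipschitz equations [10–15].

This raises the question of whether a better design could combine (1.2) with the rate $1/N$. We answer it for deterministic methods in unrestricted dimension. The methods may use unlimited memory and computation, but their trial points must come from their iterates by operator steps with bounded stepsizes (Definition 2.1). Let $R$ be the distance from $x^0$ to the solution set.

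- On monotone $L$-Lipschitz equations, the best worst-case residual of a convergent method with property (1.2) after $N$ evaluations is $\Theta(LRN^{-2/3})$. The upper bound extends to (1.1) under Assumption 2.1 below, which includes monotonicity.
- If (1.2) is relaxed to $\|x^k-x^0\|\le(1+\sigma)R$, then residual $\varepsilon LR$ costs $\Theta(\varepsilon^{-1}(\varepsilon+\sigma)^{-1/2})$ evaluations, for small $\varepsilon$ and $\sigma$.
- For contractions with factor $1-1/\kappa$ that are evaluated only at the iterates, convergent methods with property (1.2) need $\Theta(\kappa^{3/2}\log(1/\varepsilon))$ evaluations to reach error $\varepsilon R$, for large $\kappa$ and small $\varepsilon$. Picard iteration needs $O(\kappa\log(1/\varepsilon))$.

Several ingredients are borrowed. Our method uses Halpern's anchoring with slowly varying weights, as in Lions [16]. Its extragradient step is of the type in [14], with Tseng's correction [17]. The lower bound uses shift operators and adaptively chosen orthonormal vectors, as in [15, 18], and interpolation by Kirszbraun's theorem, as in [19]. The new points are the weight rule that enforces (1.2), and an example that forces a method to explore many shift operators one after another.

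Section 2 fixes the assumptions and the class of methods. Section 3 gives the algorithm and its rates, and Section 4 proves the lower bounds.

## 2 Preliminaries

All norms are Euclidean, and $P_X$ is the projection onto $X$. We need the following extension theorem [20].

**Lemma 2.1** (Kirszbraun) *Every $q$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to a $q$-Lipschitz map on $\mathbb R^n$.*

The upper bounds are proved under the following conditions.

**Assumption 2.1** There are $L>0$ and $\tau\in[0,L]$ such that:

1. $f$ is continuous, $f(x,\cdot)$ is convex, and $f(x,x)=0$;
2. $f(x,y)+f(y,x)\le-\tau\|x-y\|^2$ for $x,y\in X$;
3. $f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|$ for $x,y,z\in X$;
4. $K(x)$ is closed and convex, and $x\in K(x)\subset X$ for $x\in X$;
5. $E=\{x\in X\mid f(x,y)\ge0\ \forall y\in X\}$ is nonempty.

Conditions 1, 4 and 5 follow from the assumptions of [1]. Condition 2 with $\tau=0$ is monotonicity. Condition 3 is a product form of the Lipschitz-type condition of [21], and it holds for $f(x,y)=\langle F(x),y-x\rangle$ when $F$ is $L$-Lipschitz.

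Clearly $E\subset K^*$. By Minty's lemma [2], $E=\{x\in X\mid f(y,x)\le0\ \forall y\in X\}$, so $E$ is closed and convex.

Put $h=1/(32L)$, $\gamma=h\tau\in[0,1/32]$, and
$$A(y)=\{v\in\mathbb R^n\mid\langle v,w-y\rangle\le hf(y,w)\ \ \forall w\in X\},\quad y\in X.$$
Then $0\in A(x)$ for $x\in E$, and condition 2 gives
$$\langle v-v',y-y'\rangle\ge\gamma\|y-y'\|^2,\quad v\in A(y),\ v'\in A(y').\tag{2.1}$$

As in [1], accuracy is measured by $\operatorname{res}(y)=\|y-\bar y\|$, where $\bar y$ minimizes $f(y,\cdot)+\frac12\|\cdot-y\|^2$ on $K(y)$. For an equation, $\operatorname{res}(y)=\|F(y)\|$. Optimality of $\bar y$ gives $\|y-\bar y\|^2\le-f(y,\bar y)$, and hence
$$\operatorname{res}(y)\le\|v\|/h,\quad v\in A(y).\tag{2.2}$$

**Lemma 2.2** *Let Assumption 2.1 hold, let $x,z\in X$ and $t>0$, and let $y$ minimize $hf(z,\cdot)+\frac t2\|\cdot-x\|^2$ on $X$. Then some $v\in A(y)$ satisfies $\|v-t(x-y)\|\le\|y-z\|/32$.*

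*Proof* For $w\in X$, optimality and condition 3 give
$$t\langle x-y,w-y\rangle\le hf(z,w)-hf(z,y)\le hf(y,w)+\tfrac1{32}\|y-z\|\|w-y\|.$$
So $t(x-y)$ is a subgradient at $y$ of the right side, taken as $+\infty$ outside $X$. The subdifferential sum rule gives the claim. □

For a variational inequality one can take $v=t(x-y)+h(F(y)-F(z))$.

For the lower bounds it suffices to consider equations, scaled so that $L=2$. Let $\mathcal M$ be the class of monotone $2$-Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$ that have a zero, with $n$ arbitrary. For $\kappa\ge1$ let
$$\mathcal F_\kappa=\{I-T\mid T\text{ is }(1-1/\kappa)\text{-Lipschitz}\}\subset\mathcal M.$$
Maps in $\mathcal F_\kappa$ are strongly monotone, have a unique zero, and satisfy all the assumptions of [1].

**Definition 2.1** A *method with step bound* $\lambda\ge0$ is a deterministic procedure of the following kind. At its $k$th call it uses the values $F(z^1),\dots,F(z^{k-1})$ to choose an arbitrary *current point* $w^k\in\mathbb R^n$ and numbers $\alpha_{ki}$ with $\sum_{i<k}|\alpha_{ki}|\le\lambda$. It then evaluates $F$ at
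$$z^k=w^k-\sum_{i<k}\alpha_{ki}F(z^i).$$
After $N$ calls it may report any point $\hat x$ computed from the values it has seen.

The method has *overshoot at most* $\sigma$ on a class if, for every $F$ in the class and every $k$,
$$\|w^k-x^0\|\le(1+\sigma)\operatorname{dist}(x^0,F^{-1}(0)).$$

**Remark 2.1** The current points are the iterates, each repeated once for every evaluation in its iteration. A method that stops repeats its last iterate forever.

If the iterates satisfy (1.2) and converge to a solution for each $F\in\mathcal F_\kappa$, then the overshoot on $\mathcal F_\kappa$ is zero, because $\|w^k-x^0\|$ is nondecreasing. The method of [1] evaluates $F$ at points $x^k-\eta F(x^k)$ with $0\le\eta\le1$, so it has $\lambda=1$ and $\sigma=0$. The same holds for the variant that keeps all earlier cuts.

Some link between $z^k$ and $w^k$ is necessary. Otherwise a method could keep $w^k=x^0$ and compute $\hat x$ by any algorithm.

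## 3 Algorithm and convergence

Each iteration makes an extragradient step to a point $y^k$ and then pulls $y^k$ toward $x^0$ with a weight $\beta_k$. The weight is lowered by a small scheduled amount, and by more when (1.2) requires it. Put
$$\varphi(t)=t\sqrt{(t+\gamma)/8}.$$

**Algorithm 3.1**

*Step 0.* Take $x^0\in X$ and $\beta_0=1/4$. Let $y^0$ minimize $hf(x^0,\cdot)+\frac18\|\cdot-x^0\|^2$ on $X$. If $y^0=x^0$, stop. Otherwise choose $v^0\in A(y^0)$ with
$$\|v^0-\tfrac14(x^0-y^0)\|\le\|y^0-x^0\|/32.$$
Set $x^1=\frac14x^0+\frac34y^0$ and $k=1$.

*Step 1.* Compute
$$z^k=P_X(x^k-v^{k-1}),\qquad y^k=\arg\min_{y\in X}\{hf(z^k,y)+\tfrac12\|y-x^k\|^2\}.$$
Choose $v^k\in A(y^k)$ with $\|v^k-(x^k-y^k)\|\le\|y^k-z^k\|/32$.

*Step 2.* Set
$$\beta_k=\min\left\{\beta_{k-1}-\tfrac14(\beta_{k-1}+\gamma)\varphi(\beta_{k-1}),\ 1-\frac{\|x^k-x^0\|^2}{\langle y^k-x^0,x^k-x^0\rangle}\right\}\tag{3.1}$$
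and $x^{k+1}=\beta_kx^0+(1-\beta_k)y^k$. Increase $k$ by one and return to Step 1.

The vectors $v^k$ exist by Lemma 2.2, which also shows that stopping at Step 0 means $x^0\in E$.

Throughout this section, Assumption 2.1 holds, $x^*=P_E(x^0)$ and $R=\|x^*-x^0\|>0$. In the lemmas and proofs we translate so that $x^0=0$, and write
$$\rho_k=\|x^k\|,\quad r^k=-v^k-\beta_ky^k,\quad u^k=-v^k-\beta_{k-1}y^k,\quad\xi^k=y^k+v^k-x^k.$$
The first two lemmas propagate the inequality
$$\|r^k\|\le\varphi(\beta_k)\rho_{k+1}.\tag{3.2}$$

**Lemma 3.1** *If $k\ge1$ and $0<\beta_{k-1}\le1/4$, then*
$$\|u^k\|^2+2\|\xi^k\|^2\le(1-\beta_{k-1}-\gamma)\|r^{k-1}\|^2.$$

*Proof* Write $\beta=\beta_{k-1}$, $\xi=\xi^k$, $s=y^k-y^{k-1}$ and $a=v^k-v^{k-1}$. Since $x^k=(1-\beta)y^{k-1}$,
$$r^{k-1}=s+a-\xi,\qquad u^k=(1-\beta)(s-\xi)-\beta\xi.$$
As $y^k\in X$ and $P_X$ is nonexpansive,
$$32\|\xi\|\le\|y^k-z^k\|\le\|y^k-x^k+v^{k-1}\|=\|a-\xi\|.$$
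Using (2.1) and $2\|s\|^2\ge\frac32\|s-\xi\|^2-6\|\xi\|^2$, we get
$$\begin{aligned}\|r^{k-1}\|^2&=\|s-\xi\|^2+2\langle s,a\rangle+\|a-\xi\|^2-\|\xi\|^2\\&\ge(1+\tfrac32\gamma)\|s-\xi\|^2+1000\|\xi\|^2.\end{aligned}$$
By convexity of the squared norm,
$$\|u^k\|^2+2\|\xi\|^2\le(1-\beta)\|s-\xi\|^2+3\|\xi\|^2.$$
Finally, $\beta+\gamma<1/3$ implies $(1-\beta-\gamma)(1+\frac32\gamma)\ge1-\beta$. The claim follows. □

**Lemma 3.2** *Suppose that $\rho_k>0$, $0<\beta_{k-1}\le1/4$ and*
$$\|u^k\|^2+2\|\xi^k\|^2\le(1-\beta_{k-1}-\gamma)\varphi(\beta_{k-1})^2\rho_k^2.\tag{3.3}$$
*Then (3.1) is well defined, $0<\beta_k<\beta_{k-1}$, and both (1.2) and (3.2) hold.*

*Proof* Write $\beta=\beta_{k-1}$, $b=\beta+\gamma$ and $\phi=\varphi(\beta)$, and drop the index $k$ from $y,u,\xi,r$. We have $(1-\beta)y=x^k+u+\xi$, and by (3.3)
$$\|u+\xi\|^2\le\tfrac32(\|u\|^2+2\|\xi\|^2)\le\tfrac32(1-b)\phi^2\rho_k^2<\beta^2\rho_k^2.\tag{3.4}$$
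Hence $\langle y,x^k\rangle>\rho_k^2$, and both entries in (3.1) are positive. The second entry ensures $\langle x^{k+1},x^k\rangle\ge\rho_k^2$, which is (1.2). In particular,
$$\rho_k\le\rho_{k+1}\le\|y\|\le\tfrac43\rho_{k+1}.$$
Put $\delta=\beta-\beta_k>0$, so that $r=u+\delta y$. There are two cases.

(1) Suppose the first entry in (3.1) is the minimum. Then $\delta=b\phi/4$, and
$$\|r\|\le\big((1-\tfrac b2)\phi+\tfrac43\delta\big)\rho_{k+1}=(\phi-\tfrac23\delta)\rho_{k+1}.$$
On $(0,1/4]$ we have $\varphi'(t)\le\frac32\sqrt{(t+\gamma)/8}\le\frac23$. Thus $\phi-\frac23\delta\le\varphi(\beta_k)$, which proves (3.2).

(2) Suppose the second entry is the minimum. Then $d=x^{k+1}-x^k=r+\xi$ is orthogonal to $x^k$, so
$$\|d\|^2=(1-\beta_k)\langle d,y\rangle\le\langle d,y\rangle,\qquad(1-\beta)\langle d,y\rangle=\langle d,u+\xi\rangle.$$
By the Cauchy–Schwarz inequality and (3.4),
$$\langle d,y\rangle\le\frac{\|u+\xi\|^2}{(1-\beta)^2}\le2\phi^2\rho_k^2\le\frac{\beta b}{16}\rho_k^2.$$
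Therefore
$$\begin{aligned}\|r\|^2&=\|u\|^2+2\delta\langle d-\xi,y\rangle-\delta^2\|y\|^2\\
&\le\|u\|^2+2\|\xi\|^2+\tfrac18\delta\beta b\rho_k^2-\tfrac12\delta^2\|y\|^2\\
&\le\big(\phi^2-\tfrac18\beta^2b^2+\tfrac18\delta\beta b-\tfrac12\delta^2\big)\rho_k^2\\
&=\big(\phi^2-\tfrac38\delta\beta b-\tfrac18(\beta b-2\delta)^2\big)\rho_k^2.\end{aligned}$$
The derivative of $\varphi^2$ is at most $\frac38\beta b$ on $[0,\beta]$. So the last line is at most $\varphi(\beta_k)^2\rho_k^2$, and (3.2) follows. □

The next lemma explains the choice of $\varphi$. Together with (3.2), it shows that $x^{k+1}$ has not passed the radius $R$.

**Lemma 3.3** *If $\beta_k>0$, then*
$$R^2\ge\|y^k\|^2-\frac{\|r^k\|^2}{\beta_k(\beta_k+\gamma)}.$$

*Proof* Let $D=\|x^*-y^k\|$. By (2.1), $\langle\beta_ky^k+r^k,x^*-y^k\rangle\ge\gamma D^2$. Thus
$$R^2=\|y^k\|^2+2\langle y^k,x^*-y^k\rangle+D^2\ge\|y^k\|^2+\frac{(\beta_k+\gamma)D^2-2\|r^k\|D}{\beta_k}.$$
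Minimizing over $D$ gives the claim. □

**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1 is well defined. Its iterates lie in $X$, satisfy (1.2), and converge to $x^*=P_E(x^0)\in K^*$. For all $k\ge1$,*
$$\operatorname{res}(y^k)\le160\,LR\,k^{-2/3}.$$
*If $\tau>0$, then also*
$$\|x^{k+1}-x^*\|\le5R\exp(-k\gamma^{3/2}/12).\tag{3.5}$$

*Proof* Step 0 gives $\rho_1>0$ and $\|r^0\|\le\rho_1/24\le\varphi(1/4)\rho_1$. By induction with Lemmas 3.1 and 3.2, the algorithm is well defined, and (1.2) and (3.2) always hold. Each iterate is a convex combination of points of $X$.

Lemma 3.3 and (3.2) give $R^2\ge(1-\beta_k/8)\|y^k\|^2$. Consequently
$$\rho_{k+1}\le R,\qquad\|y^k\|\le1.02R,\qquad\|v^k\|\le\beta_k\|y^k\|+\|r^k\|\le\tfrac54\beta_kR.\tag{3.6}$$
By (3.1),
$$\beta_k\le\beta_{k-1}\big(1-\tfrac1{12}(\beta_{k-1}+\gamma)^{3/2}\big).\tag{3.7}$$
Hence $\beta_k^{-3/2}\ge\beta_{k-1}^{-3/2}+\frac18$, so $\beta_k\le4k^{-2/3}$. The residual bound follows from (2.2) and (3.6).

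Since $v^k\to0$ and $y^k-x^{k+1}\to0$, continuity of $f$ shows that every cluster point of $\{x^k\}$ lies in $E$. Its norm is at most $R$, so it equals $x^*$.

Now let $\gamma>0$. By (2.1), $\gamma\|y^k-x^*\|\le\|v^k\|$, so (3.6) gives $\|x^{k+1}-x^*\|\le2\beta_kR/\gamma$. For $k_0=\lceil8\gamma^{-3/2}\rceil$ we have $\beta_{k_0}\le\gamma$. Then (3.7) gives
$$\|x^{k+1}-x^*\|\le2R\exp\big(-(k-k_0)\gamma^{3/2}/12\big)$$
for $k\ge k_0$. This also holds for $k<k_0$, since $\rho_{k+1}\le R$. As $k_0\gamma^{3/2}\le9$ and $2e^{3/4}<5$, we obtain (3.5). □

Two variants are needed to match the remaining lower bounds. The first uses no trial points, and the second trades overshoot for speed.

**Theorem 3.2**

(i) *Let $F\in\mathcal F_\kappa$, $h=1/64$ and $\gamma=1/(128\kappa)$. Omit $v^0$ and replace Step 1 by $v^k=hF(x^k)$, $y^k=x^k-v^k$. Then $F$ is evaluated only at the iterates, which satisfy (1.2) and (3.5).*

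(ii) *Let Assumption 2.1 hold with $\tau=0$, and let $0<\sigma\le1$. Replace $\varphi$ by $\varphi_\sigma(t)=t\sqrt{(t+\sigma)/8}$ and omit the second entry in (3.1). Then, for $k\ge1$,*
$$\|x^k-x^0\|\le(1+\sigma)R,\qquad\operatorname{res}(y^k)\le\frac{1536\,LR}{k\sqrt\sigma}.$$

*Proof* (i) The Lipschitz bound on $I-F$ implies
$$\langle F(x)-F(x'),x-x'\rangle\ge\tfrac12\|F(x)-F(x')\|^2+\tfrac1{2\kappa}\|x-x'\|^2.$$
Since $I-hF$ is nonexpansive, the pairs $(y,v)=(x-hF(x),hF(x))$ satisfy the inequality in (2.1). One of these pairs is $(x^*,0)$. Also $\xi^k=0$. So Lemma 3.1 holds for $k\ge2$, and Lemmas 3.2 and 3.3 hold for $k\ge1$.

To start the induction, note that $x^1=-3hF(0)$ and $u^1=-\frac34h(F(x^1)-F(0))$. Thus $\|u^1\|\le\frac3{128}\rho_1$, which implies (3.3) for $k=1$. The proofs of (1.2) and (3.5) now apply unchanged.

(ii) Let $\bar\rho_k=\max_{i\le k}\rho_i$. We still have $\varphi_\sigma'\le2/3$ on $(0,1/4]$. Lemma 3.1 and the calculation in case (1) of Lemma 3.2 therefore give $\|r^k\|\le\varphi_\sigma(\beta_k)\bar\rho_{k+1}$ by induction.

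Whenever $\bar\rho_{k+1}=\rho_{k+1}$, Lemma 3.3 and $\|y^k\|^2\ge(1+\beta_k)\rho_{k+1}^2$ yield $R^2\ge(1-\sigma/8)\rho_{k+1}^2$. So $\bar\rho_k\le(1+\sigma)R$ for all $k$, and $\|v^k\|\le4\beta_kR$. Finally, $1/\beta_k\ge1/\beta_{k-1}+\sqrt\sigma/12$, and (2.2) completes the proof. □

## 4 Lower bounds

In the example below, the solution lies almost along a known direction. As a method advances in that direction, it switches on new shift operators, which we call chains. Until about $\kappa$ evaluations have been spent on the latest chain, the data are consistent with a second problem whose solution has about the current radius. A method that cannot overshoot must therefore wait. About $\sqrt\kappa$ such waits fit into each halving of the error.

Fix $\kappa\ge1$ and $\lambda,\sigma\ge0$ with
$$\Delta=\sigma+\frac{1+\lambda}{\kappa}\le2^{-30}.\tag{4.1}$$
Fix a method with step bound $\lambda$ and overshoot at most $\sigma$ on $\mathcal F_\kappa$, and take $x^0=0$. Put
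$$q=1-\frac1\kappa,\qquad\mu=\frac4\kappa,\qquad m=\Big\lfloor\frac\kappa{32}\Big\rfloor,\qquad\theta=2^{12}\sqrt\Delta\le\frac18.$$
Then $1/16\le m\mu\le1/8$. For $j\ge1$ define
$$d_j=\tfrac12(1-\theta)^j,\qquad s_j=\frac{\theta d_j}8,\qquad\nu_j=\frac{\mu d_j}{1-d_j},\qquad\omega_j=\frac{1-\mu}{1+\nu_j}.$$
These satisfy $\nu_j\le2\mu d_j\le\mu$, $\ 1-2\mu\le\omega_j\le1-\mu$ and $\sum_js_j^2\le\theta/256$.

**Example 4.1** Let $J,N$ be positive integers with $N\le Jm$. Put $M=N+2m$ and $n=(J+1)M+N+2$. Let $e_0$ and $e_{j,i}$, for $1\le j\le J+1$ and $1\le i\le M$, be orthonormal vectors in $\mathbb R^n$. We treat two cases together:

- **Case A:** $d_J\ge1/4$, and $\ell(z)=\langle z,e_0\rangle$.
- **Case B:** $\lambda=\sigma=0$, $J$ is arbitrary, and $\ell(z)=\|z\|$.

For $1\le j\le J+1$ put
$$p_j=(1-d_j)e_0+\bar p_j,\qquad\bar p_j=\frac{\sqrt\mu}{1+\nu_j}\sum_{l\le j}s_l\sum_{i=1}^M\omega_j^{i-1}e_{l,i},$$
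and let
$$x^*=e_0+\sqrt\mu\sum_{l\le J+1}s_l\sum_{i=1}^M(1-\mu)^{i-1}e_{l,i}.$$
Summing geometric series gives $\|\bar p_j\|^2\le\theta/256$. Likewise, all the $p_j$ and $x^*$ have norms in $[1/2,1.001]$.

Their coordinates are nonnegative and nondecreasing along the list $p_1,\dots,p_{J+1},x^*$. Comparing $e_0$-coordinates, we find
$$\|p_{j+1}\|^2-\|p_j\|^2\ge\theta d_j,\qquad\|x^*\|^2-\|p_{J+1}\|^2\ge\tfrac32d_{J+1}.$$
In both cases, then, $\ell(p_{j+1})-\ell(p_j)\ge\frac38\theta d_j$ and $\ell(x^*)-\ell(p_{J+1})\ge\frac23d_{J+1}$. The thresholds $t_j=\ell(p_j)-s_j$ therefore satisfy
$$t_{j+1}\ge\ell(p_j)+\tfrac14\theta d_j,\qquad\ell(x^*)-t_{J+1}\ge\tfrac7{12}d_J.\tag{4.2}$$
They do not depend on the choice of the orthonormal vectors.

Let $S$ be the linear map with $Se_0=e_0$ and $Se_{j,i}=e_{j,i+1}$ for $i<M$, which vanishes on each $e_{j,M}$ and on the orthogonal complement of the system. Define
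$$b_j(t)=\min\{\max\{t-t_j,0\},s_j\},$$
$$T(z)=\mu e_0+(1-\mu)Sz+\sqrt\mu\sum_{j=1}^{J+1}b_j(\ell(z))e_{j,1},\qquad F=I-T.$$

**Lemma 4.1** *We have $F\in\mathcal F_\kappa$, $F(x^*)=0$ and $T(p_j)=(1+\nu_j)p_j$.*

*Proof* By (4.2) the intervals $[t_j,t_j+s_j]$ are disjoint, so $\sum_j|b_j(t)-b_j(t')|\le|t-t'|$. The function $\ell$ is $1$-Lipschitz, $\|S\|\le1$, and the range of $S$ is orthogonal to each $e_{j,1}$. Hence
$$\|T(z)-T(z')\|^2\le\big((1-\mu)^2+\mu\big)\|z-z'\|^2\le q^2\|z-z'\|^2.$$
Moreover, $b_l(\ell(p_j))$ equals $s_l$ for $l\le j$ and $0$ for $l>j$, while $b_l(\ell(x^*))=s_l$ for all $l$. Substitution gives the two identities. □

Let $k_j$ be the first $k\le N$ with $\ell(z^k)>t_j$, and put $k_j=\infty$ if there is none.

**Lemma 4.2** *The orthonormal vectors can be chosen so that, for all $k\le N$ and all $j$,*
$$\langle z^k,e_{j,i}\rangle=0\ \text{ for }i>k-k_j,\qquad\langle T(z^k),e_{j,i}\rangle=0\ \text{ for }i>k-k_j+1,\tag{4.3}$$
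*and so that $\langle\hat x,e_{j,1}\rangle=0$ whenever $k_j=\infty$.*

*Proof* Fix $e_0$, which determines $\ell$. When $z^k$ is submitted, choose $e_{j,k-k_j+1}$ for each $j$ with $k_j\le k$. Take it orthogonal to $z^1,\dots,z^k$ and to all vectors already chosen.

Every vector chosen later will also be orthogonal to $z^k$, and $b_j(\ell(z^k))=0$ if $k<k_j$. So $T(z^k)$ is determined by the vectors chosen so far, and the call can be answered. After $\hat x$ is reported, choose the remaining vectors orthogonal to $z^1,\dots,z^N,\hat x$. The dimension $n$ permits all these choices, and (4.3) follows. □

We use this choice from now on. The next lemma is the waiting argument.

**Lemma 4.3** *If $1\le j\le J$, $k\le N$ and $k<k_j+m$, then $\ell(w^k)\le t_{j+1}$ and $\ell(z^k)\le t_{j+1}$. In particular, $k_{j+1}\ge k_j+m$.*

*Proof* Drop the index $j$ from $p,\bar p,d,s,\nu,\omega$. Put $\chi=2^{-16}\theta^2d$. In both cases,
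$$\sigma+\nu+\lambda\mu\le16d\Delta=\chi/16.\tag{4.4}$$

(1) *A second candidate for the solution.* Let $g$ be the projection of $p$ onto the span of $e_{j,m+1},\dots,e_{j,2m}$. Each of these $m$ coordinates is at least
$$\sqrt\mu\,s\,\omega^{2m}\ge\sqrt\mu\,s(1-4m\mu)\ge\tfrac12\sqrt\mu\,s.$$
Thus $\|g\|^2\ge s^2/64=2^{-12}\theta^2d^2$. Since $1-q^2\ge\mu/4$ and $\nu\le2\mu d$, it follows that
$$2\nu\chi\le(1-q^2)\|g\|^2.\tag{4.5}$$

Put $p'=(1+\nu)(p-g)$ and $H=(1+\nu)\|g\|$. Suppose that $z$ and $T(z)$ are orthogonal to $g$, and that $\langle z,p\rangle\le\|p\|^2+\chi$. Then
$$\|z-p\|^2\le\|z-(1+\nu)p\|^2+2\nu\chi=\|z-p'\|^2+H^2+2\nu\chi.$$
On the other hand, Lemma 4.1 gives
$$\|T(z)-p'\|^2+H^2=\|T(z)-T(p)\|^2\le q^2\|z-p\|^2.$$
Combining these with (4.5), we obtain
$$\|T(z)-p'\|\le q\|z-p'\|.\tag{4.6}$$

(2) *The effect of trial steps.* Consider the seminorm $[z]=|\langle z,e_0\rangle|+|\langle z,\bar p\rangle|$, which dominates $|\langle z,p\rangle|$. By (4.3), each point $z\in\{z^1,\dots,z^N\}$ is orthogonal to all $e_{l,M}$. Hence $\langle Sz,\bar p\rangle=\omega\langle z,\bar p\rangle$, and
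$$\langle F(z),e_0\rangle=\mu(\langle z,e_0\rangle-1),$$
$$\langle F(z),\bar p\rangle=\big(1-(1-\mu)\omega\big)\langle z,\bar p\rangle-\frac\mu{1+\nu}\sum_{l\le j}s_lb_l(\ell(z)).$$
Consequently,
$$[F(z)]\le3\mu[z]+2\mu.\tag{4.7}$$

(3) *Induction on $k$.* For the indices $k$ in the statement we prove
$$[z^k]\le2,\qquad\langle z^k,p\rangle\le\|p\|^2+\chi.\tag{4.8}$$
Assume this for all $i<k$. By (4.3), $z^i$ and $T(z^i)$ are orthogonal to $g$, so (4.6) holds at each $z^i$. Lemma 2.1 provides a $q$-Lipschitz map $T'$ with $T'(p')=p'$ and $T'(z^i)=T(z^i)$ for $i<k$.

The method chooses the same $w^k$ for $I-T'\in\mathcal F_\kappa$ as for $F$. Its overshoot bound for $I-T'$ gives
$$\|w^k\|\le(1+\sigma)\|p'\|\le\|p\|+2(\sigma+\nu).$$
By (4.7), $[z^k-w^k]\le8\lambda\mu$. Therefore $[z^k]\le(1+\|\bar p\|)\|w^k\|+8\lambda\mu\le2$, and (4.4) gives
$$\langle z^k,p\rangle\le\|p\|^2+3(\sigma+\nu)+8\lambda\mu\le\|p\|^2+\chi.$$
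This proves (4.8).

The same estimates show that $\ell(w^k)$ and $\ell(z^k)$ are at most $\|p\|+\chi$; recall that $z^k=w^k$ in Case B. In Case B, $\|p\|=\ell(p)$. In Case A, $\|p\|-\ell(p)\le\|\bar p\|^2\le\theta d/64$. Since $\chi\le\theta d/64$, (4.2) gives $\|p\|+\chi\le t_{j+1}$. □

**Theorem 4.1** *Let (4.1) hold. Consider a deterministic method with step bound $\lambda$ and overshoot at most $\sigma$ on $\mathcal F_\kappa$. For $F\in\mathcal F_\kappa$, write $x^*$ for its zero and $R=\|x^*-x^0\|$.*

(i) *If $1\le N\le2^{-20}\kappa/\sqrt\Delta$, then in a suitable dimension there is $F\in\mathcal F_\kappa$ with*
$$\|F(\hat x)\|>\frac R{2\kappa}\qquad\text{and}\qquad\|w^k-x^*\|>\frac R8\quad\text{for all }k\le N.$$

(ii) *If $\lambda=\sigma=0$, $0<\varepsilon\le1/16$ and $1\le N\le2^{-21}\kappa^{3/2}\ln(1/\varepsilon)$, then in a suitable dimension there is $F\in\mathcal F_\kappa$ with $\|w^k-x^*\|>\varepsilon R$ for all $k\le N$.*

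*Proof* In Example 4.1, Lemma 4.3 gives $k_J+m\ge Jm+1>N$. Applying it with $j=J$, we get $k_{J+1}=\infty$ and $\ell(w^k)\le t_{J+1}$ for all $k\le N$. By (4.2) and $R\le1.001$,
$$\|w^k-x^*\|\ge\tfrac7{12}d_J>\tfrac12d_JR.\tag{4.9}$$

(i) Use Case A with $J=\lfloor1/(2\theta)\rfloor$. Then $d_J\ge1/4$ and $Jm\ge\kappa/(256\theta)\ge N$, so (4.9) gives the distance bound.

If $\ell(\hat x)\le1-d_{J+1}$, then $|\langle F(\hat x),e_0\rangle|\ge\mu d_{J+1}$. Otherwise $b_{J+1}(\ell(\hat x))=s_{J+1}$, and Lemma 4.2 gives
$$|\langle F(\hat x),e_{J+1,1}\rangle|=\sqrt\mu\,s_{J+1}\ge\mu d_{J+1},$$
because $\theta\ge8\sqrt\mu$. In either event, $\|F(\hat x)\|\ge7/(8\kappa)>R/(2\kappa)$.

(ii) Use Case B with $J=\lfloor\ln(1/\varepsilon)/(4\theta)\rfloor$. Then $Jm\ge N$, and
$$\tfrac12d_J\ge\tfrac14e^{-2\theta J}\ge\tfrac14\sqrt\varepsilon\ge\varepsilon.$$
The claim follows from (4.9). □

**Remark 4.1** The method may know $\kappa$. It may also be told that $1/2\le R\le2$, since the solution of every problem used in the proof has norm in this range.

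Combining Sections 3 and 4 gives the exact orders.

**Theorem 4.2** *The following are the optimal worst-case numbers of evaluations for deterministic methods, with the dimension unrestricted. In (i) and (ii), the step bound $\lambda\ge1/16$ is fixed, $\varepsilon$ is sufficiently small, and the constants depend only on $\lambda$.*

(i) *Among methods whose iterates satisfy (1.2) and converge to a solution for every $F\in\mathcal M$, obtaining $\|F(\hat x)\|\le\varepsilon R$ costs $\Theta(\varepsilon^{-3/2})$.*

(ii) *Among methods with overshoot at most $\sigma\in[0,2^{-31}]$ on $\mathcal M$, the same accuracy costs $\Theta(\varepsilon^{-1}(\varepsilon+\sigma)^{-1/2})$.*

(iii) *Let $\kappa\ge2^{30}$ and $0<\varepsilon\le1/16$. Among methods with step bound $0$ whose iterates satisfy (1.2) and converge to the solution for every $F\in\mathcal F_\kappa$, obtaining an iterate within $\varepsilon R$ of the solution costs $\Theta(\kappa^{3/2}\ln(1/\varepsilon))$.*

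*Proof* The lower bounds in (i) and (ii) follow from Remark 2.1 and Theorem 4.1(i) with $\kappa=1/(2\varepsilon)$. The lower bound in (iii) follows from Theorem 4.1(ii).

For $F\in\mathcal M$, Algorithm 3.1 evaluates $F$ at $x^0$ and at
$$y^0=x^0-4hF(x^0),\qquad z^k=x^k-hF(y^{k-1}),\qquad y^k=x^k-hF(z^k),$$
with $h=1/64$. It therefore has step bound $1/16$, as does the variant in Theorem 3.2(ii).

Theorem 3.1 gives the upper bound in (i), and in (ii) when $\sigma\le\varepsilon$. Theorem 3.2(ii) covers $\sigma>\varepsilon$, and Theorem 3.2(i) gives the upper bound in (iii). □

## 5 Conclusions

Within the class of Definition 2.1, a convergent method with the expansion property can reach residual order $N^{-2/3}$ on monotone Lipschitz equations, and no better order is possible uniformly in the dimension. The obstruction is already present for strongly monotone equations. It comes only from the requirement that the iterates not pass the radius of the solution.

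The lower bounds concern deterministic methods in high dimension, and their constants have not been optimized. The upper bound for (1.1) uses monotonicity and a Lipschitz-type condition, which [1] does not assume. The limit of Algorithm 3.1 is the point of $E$ nearest to $x^0$; we do not claim that it is nearest in $K^*$.

## References

1. Chen, H., Wang, Y., Xu, Y.: An alternative extragradient projection method for quasi-equilibrium problems. J. Inequal. Appl. **2018**, 26 (2018)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63** (1994)
3. Strodiot, J.J., Nguyen, T.T.V., Nguyen, V.H.: A new class of hybrid extragradient algorithms for solving quasi-equilibrium problems. J. Glob. Optim. **56**, 373–397 (2013)
4. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
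5. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
6. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
7. Wang, Y.J., Xiu, N.H., Zhang, J.Z.: Modified extragradient method for variational inequalities and verification of solution existence. J. Optim. Theory Appl. **119**, 167–183 (2003)
8. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
9. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
10. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
11. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
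12. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)
13. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. ICML (2021)
14. Lee, S., Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: Proc. NeurIPS (2021)
15. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
16. Lions, P.-L.: Approximation de points fixes de contractions. C. R. Acad. Sci. Paris Sér. A **284**, 1357–1359 (1977)
17. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
18. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
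19. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
20. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77–108 (1934)
21. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer (2003)
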